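# Safe Active Learning for Time-Series Models Learns Every Ramp Trajectory at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process model of a time series can be trained by repeatedly appending the safe trajectory whose predictive covariance has the largest determinant. Zimmer, Meister and Nguyen-Tuong bounded the average determinant over $n$ steps by $O(\log^{d+1}n/n)$. After an erratum, their bound covers only test trajectories that begin where the algorithm currently stands. We remove this restriction for ramp trajectories and determine the rate. For trajectories of $m\ge2$ points, the determinant after $n$ steps is at most $n^{-m}\exp(O(\log n/\log\log n))$, simultaneously for all ramps, whatever their start point, history or safety. Both factors are optimal. The result needs a lower bound on the volume of the safe endpoints, which is automatic without safety constraints. Under the original hypotheses alone, we improve the average to the optimal $O(1/n)$.

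## 1 Introduction

Active learning of a dynamical system differs from active learning of a static function, because each experiment begins where the previous one ended. The learner cannot jump to the most uncertain input. A greedy learner does not even examine inputs that are more than one trajectory away.

Zimmer, Meister and Nguyen-Tuong [1] proposed such a learner for Gaussian process (GP) models with nonlinear exogenous (NX) inputs and a Gaussian kernel. Let $\Sigma_n(\tau)$ be the predictive covariance of a trajectory $\tau$ of $m$ points in $\mathbb R^d$ after $n$ steps. Their main result [1, Theorems 2 and 3] is

$$\frac1n\sum_{i=1}^n\det\Sigma_{i-1}(\tilde\tau_i)=O\Big(\frac{\log^{d+1}n}{n}\Big).\tag{1}$$

It was first stated for arbitrary test trajectories $\tilde\tau_i$. The corrected version requires $\tilde\tau_i$ to share its start point with the $i$-th executed trajectory. It therefore leaves open whether the model becomes precise on trajectories that start elsewhere, which is what simulation and forecasting require.

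In this paper we answer that question for the unchanged algorithm, with $m\ge2$. Our contributions are:

- For consecutive ramps, the parametrization used in [1], we prove $\sup_\tau\det\Sigma_n(\tau)\le n^{-m}\exp(C\log n/\log\log n)$ under a volume condition on the safe endpoints. The supremum runs over all ramps, including unsafe ones. We also prove matching lower bounds.
- We settle the withdrawn statement for exploration with ramps. It is true for arbitrary test ramps. For arbitrary test points, it is true exactly when the NX window has length at most three.
- For any parametrization, and with no condition on the safe sets, we replace the right side of (1) by the optimal $O(1/n)$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 gives examples. All proofs are in the Appendix.

## 2 Related Work

The proof of (1) bounds the sum by the maximum information gain $\gamma_n$, which Srinivas et al. [2] showed to be $O(\log^{d+1}n)$. Following work of Iwazaki [3] on the sphere, Janz, Akhavan and Tsybakov [4] proved $\gamma_n=\Theta(\log^{d+1}n/(\log\log n)^d)$ on the cube. Inserting this into [1] gives the best previous form of (1) known to us. No further gain can come from estimating $\gamma_n$.

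Safe active learning has been extended to several outputs [5], continuous-time safety bounds [6] and time-varying systems [7]. Informative trajectories for GP dynamics are planned in [8, 9]. In [10], exploration is guaranteed by steering towards uncertain locations. In [11], uncertainty outside the sampled region is reduced by directing queries at a target set. In contrast, we analyze a rule that has no target and looks only one trajectory ahead.

Several of our tools are borrowed. The subsequence argument for Theorem 1 is that of elliptical potential count lemmas [12, 13]. It is known that the Gaussian kernel, and entire functions in general, permit strong extrapolation [14, 15]. We quantify this by polynomial truncation, as also used in [4], and by the Remez inequality of [16]. Lowering the degree of a function of high vanishing order through $L^2$ estimates goes back to Bombieri, Skoda and Waldschmidt [17, 18]. We use the Ohsawa–Takegoshi theorem [19] for this, in the manner of Demailly [20].

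## 3 Safe Active Learning for Time-Series Modeling

We recall the setting of [1]. A signal $u_t\in\mathbb R^{d_1}$ generates the inputs $x_t=(u_t,\dots,u_{t-d_2+1})\in\mathbb R^d$, where $d=d_1d_2$. Step $i$ executes a trajectory $\tau_i=(x^i_1,\dots,x^i_m)\in X^m$, with $X\subset\mathbb R^d$ compact and convex. Throughout, $m\ge2$.

### 3.1 The Regression Model

The kernel is $k(x,x')=\exp(-\frac12\|\Lambda(x-x')\|^2)$ with $\Lambda$ invertible, and the noise variance is $\sigma^2>0$. A different signal variance can be absorbed by rescaling. If $T_n$ collects the first $nm$ inputs, then

$$\Sigma_n(\tau)=k(\tau,\tau)-k(\tau,T_n)\big(k(T_n,T_n)+\sigma^2I\big)^{-1}k(T_n,\tau).$$

We write $\sigma_n^2(x)$ for the predictive variance at a single point.

### 3.2 The Safety Model

At step $i$ the candidates are trajectories $\tau_i(\eta)=(x^i_1(\eta),\dots,x^i_m(\eta))$ with parameter $\eta\in\Pi$. A second GP models a safety function $g$. The safe set $S_i\subset\Pi$ consists of those $\eta$ for which $g\ge0$ on all of $\tau_i(\eta)$ with posterior probability above $1-\alpha$.

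Except in Theorem 4, we allow the $S_i$ to be arbitrary nonempty measurable sets, which may depend on the past. Exploration without safety constraints is the case $S_i=\Pi$. A prescribed step, such as one of the $n_0$ initial steps, is the case where $S_i$ is a single point.

### 3.3 The Algorithm

Let $\mathcal I$ be the determinant, the trace or the largest eigenvalue, and fix $\theta\in(0,1]$. The algorithm executes $\tau_i=\tau_i(\eta_i)$ for some $\eta_i\in S_i$ with

$$\mathcal I\big(\Sigma_{i-1}(\tau_i)\big)\ge\theta\sup_{\eta\in S_i}\mathcal I\big(\Sigma_{i-1}(\tau_i(\eta))\big).\tag{2}$$

The analysis in [1] concerns the determinant with $\theta=1$.

For *consecutive ramps*, $\Pi\subset\mathbb R^{d_1}$ is compact and convex with nonempty interior, $X\supset\Pi^{d_2}$, and

$$u_{(i-1)m+j}=\eta_{i-1}+\tfrac jm(\eta_i-\eta_{i-1}),\qquad x^i_j=x_{(i-1)m+j},\qquad 1\le j\le m.$$

We call the $\eta_i$ *knots*. The knots $\eta_i\in\Pi$ with $i\le0$ form a given history. With $q=1+\lceil(d_2-2)/m\rceil$, there are fixed linear maps $A_j$ such that

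$$x^i_j=A_jz_i,\qquad z_i=(\eta_{i-q},\dots,\eta_i).$$

A ramp with arbitrary history, start point and endpoint is thus $\tau[z]=(A_1z,\dots,A_mz)$, where $z\in\mathbb R^{d_1(q+1)}$.

## 4 Theoretical Results

We first give the upper bounds, then show that they are sharp, and finally return to the safety model. For $n\ge3$, put

$$D_n=\frac{\log n}{\log\log n},\qquad\text{so that } e^{CD_n}=n^{o(1)}.$$

### 4.1 Decay of Predictive Variance

We begin with the test trajectories to which the proof of (1) applies, namely the feasible candidates of each step.

**Theorem 1.** *Consider any parametrization and any safe sets. Let $\tilde\tau_i=\tau_i(\tilde\eta_i)$ with $\tilde\eta_i\in S_i$. For every $p>1/m$ there is a constant $C$ with*

$$\sum_{i=1}^\infty\big(\det\Sigma_{i-1}(\tilde\tau_i)\big)^p\le C.$$

*In particular, the left side of (1) is $O(1/n)$.*

An average cannot decay faster once one of its terms is positive. We therefore turn to the covariance at time $n$, and to arbitrary start points.

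Fix $v>0$ and $C_0>0$. Call step $i$ *free* if $\operatorname{vol}(S_i)\ge v$. Our condition at time $n$ is:

**(A)** At most $e^{C_0D_n}$ of the first $n$ steps are not free.

The safe sets need not be nested, connected or convergent. Without safety constraints, (A) holds for all $n$ with suitable constants. Example 2 shows that it cannot simply be dropped.

Two lemmas prepare the main result. A large determinant need not, in general, select the direction of largest variance. The first lemma, a reverse Hadamard inequality, removes this difficulty.

**Lemma 1.** *Let $\rho>0$. There is $C$ such that, for all large $n$, all $i\le n$ and all $\tau=(x_1,\dots,x_m)\in X^m$ with pairwise distances at least $\rho$,*

$$\det\Sigma_i(\tau)\ge e^{-CD_n}\prod_{j=1}^m\sigma_i^2(x_j).$$

The second lemma controls everything within one step of the current position, whether safe or not.

**Lemma 2.** *For consecutive ramps, let $w_i=\max_j\max_{\eta\in\Pi}\sigma^2_{i-1}(x^i_j(\eta))$. There is $C$ such that $\sum_{i\le n}w_i\le e^{CD_n}$ for all large $n$ at which (A) holds.*

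**Theorem 2 (main result).** *Run algorithm (2) with consecutive ramps, and let $Z\subset\mathbb R^{d_1(q+1)}$ be bounded. There is a constant $C$, independent of the run, such that for every $n\ge3$ at which (A) holds,*

$$\sup_{z\in Z}\operatorname{tr}\Sigma_n(\tau[z])\le\frac{e^{CD_n}}{n},\qquad\sup_{z\in Z}\det\Sigma_n(\tau[z])\le\frac{e^{CD_n}}{n^m}.$$

*This remains true if $(\Lambda,\sigma)$ is re-chosen at every step from a fixed compact set of admissible values.*

The idea is as follows. A large variance is witnessed by an entire function that is small on the data but large somewhere else. By Lemma 2, such a function stays small when the newest knot is replaced by any other point. For $d_2\ge3$ we shift the function in time and repeat, until all knots have been replaced. For $d_2=2$ we reverse time to show that its derivatives are also small on the data. We then take an approximate $m$-th root, which lets us treat the $m$ positions on a ramp together.

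If (A) holds for all $n$, the determinant bound is summable. Hence (1) holds for arbitrary test ramps, with $O(1/n)$ on the right.

### 4.2 Lower Bounds

The next bounds apply to every way of choosing the data.

**Theorem 3.** *Let $\tau_1,\tau_2,\ldots\in X^m$ be arbitrary, and let $\tilde\tau\in X^m$ have distinct points. In each case below there is $c>0$ such that the bound holds for all large $n$.*

*(a) Always, $\det\Sigma_n(\tilde\tau)\ge cn^{-m}$.*

*(b) If a fixed ball around a point of $\tilde\tau$ contains at most $\sqrt n$ of the first $nm$ inputs, then $\det\Sigma_n(\tilde\tau)\ge n^{-m}e^{cD_n}$.*

*(c) If a real polynomial vanishes at all inputs but at no point of $\tilde\tau$, then $\det\Sigma_n(\tilde\tau)\ge c$.*

Thus a ramp with distinct points that enters an avoided open region has determinant exactly $n^{-m}e^{\Theta(D_n)}$. We can also decide the strongest reading of the withdrawn statement, in which the test points need not form a ramp.

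**Corollary 1.** *Run (2) with consecutive ramps, assume (A) for all $n$, and let $X=\Pi^{d_2}$. Put $\Delta_n=\sup_{\tau\in X^m}\det\Sigma_n(\tau)$. Then*

$$\Delta_n=n^{-m}e^{O(D_n)}\ \text{ if } d_2=1,\qquad\Delta_n=n^{-m}e^{\Theta(D_n)}\ \text{ if } d_2\in\{2,3\}.$$

*If $d_2\ge4$, there is a fixed $\tilde\tau\in X^m$ with $\inf_n\det\Sigma_n(\tilde\tau)>0$.*

### 4.3 Safe Exploration

Condition (A) concerns the learned safe sets. If the true system always leaves room to move, the condition sustains itself after a finite time.

**Theorem 4.** *Run (2) with consecutive ramps and the safe sets of Section 3.2, where $0<\alpha<1$. Let the safety GP be centered with a fixed Gaussian kernel. Let $g$ belong to its reproducing kernel Hilbert space and be observed with i.i.d. centered Gaussian noise. Assume there is $b>0$ with the following property. Whenever $y_0,\dots,y_q\in\Pi$ and $g\ge-b$ on $\tau[y_0,\dots,y_q]$,*

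$$\operatorname{vol}\{\eta\in\Pi:\ g\ge b\text{ on }\tau[y_1,\dots,y_q,\eta]\}\ge v.$$

*Then for each $\delta>0$ there is $n_1>n_0$ such that the following holds with probability at least $1-\delta$. If steps $n_0+1,\dots,n_1$ are free, so are all later steps.*

## 5 Examples

**Example 1 (the synthetic setups of [1]).** Both use $d_1=2$ and $m=5$, with $d_2=1$ and $d_2=2$ respectively. Bound (1) gives averages of order $\log^3n/n$ and $\log^5n/n$, for test trajectories with the prescribed start points. Under (A), we obtain averages of order $1/n$ for arbitrary test trajectories, and a worst-case determinant of $n^{-5+o(1)}$ at time $n$.

**Example 2 (half of the steps free is not enough).** Let $d_2=2$. Take $S_i=\Pi$ for odd $i$ and $S_i=\{\eta_0\}$ for even $i$. Every ramp then starts or ends at $\eta_0$. All inputs lie in $2m$ proper affine subspaces, and hence in the zero set of a nonzero polynomial. Each $A_j$ is bijective here, so a generic ramp with knots in $\Pi$ avoids that zero set. By Theorem 3(c), its determinant stays bounded away from zero.

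## 6 Conclusions

Greedy exploration with consecutive ramps learns all ramps at the optimal rate, although it never plans beyond the next one. For NX windows of length four or more, no exploration by such ramps learns the whole input domain. Our results are asymptotic and rely on the Gaussian kernel, and we have not optimized the constants. We leave open whether $e^{CD_n}$ can be replaced by a power of $\log n$ in the special case $S_i=\Pi$, $Z=\Pi^{q+1}$.

## 7 Appendix

Constants $c,C>0$ may change from line to line. They depend on the fixed parameters and on the bounded sets named, but never on $n$, $i$ or the run.

### 7.1 Preliminaries and Proof of Theorem 1

By [21], the reproducing kernel Hilbert space $\mathcal H$ of $k$ consists of the functions

$$f(x)=e^{-\omega^T\omega/2}\sum_\beta b_\beta\omega^\beta,\qquad\omega=\Lambda x,\qquad\|f\|_{\mathcal H}^2=\sum_\beta\beta!\,b_\beta^2<\infty,\tag{3}$$

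where $\beta$ runs over multi-indices. Define

$$E_i(f)=\sum_{l=1}^i\sum_{j=1}^m|f(x^l_j)|^2,\qquad\|f\|_i^2=\|f\|_{\mathcal H}^2+\sigma^{-2}E_i(f).$$

By the Woodbury identity, the posterior covariance is the reproducing kernel for $\|\cdot\|_i$. Thus, for $a\in\mathbb R^m$,

$$a^T\Sigma_i(\tau)a=\max_{\|f\|_i\le1}\Big(\sum_ja_jf(x_j)\Big)^2.\tag{4}$$

We call $f$ *extremal for $\sigma_i(x)$* if $\|f\|_i=1$ and $f(x)=\sigma_i(x)$. Since $|f(x)|\le\|f\|_{\mathcal H}$, formula (4) gives

$$\Sigma_i(\tau)\succeq\frac{k(\tau,\tau)}{1+im\sigma^{-2}},\qquad\text{so }\ \sigma_i^2(x)\ge\frac cn\ \text{ for } i\le n.\tag{5}$$

For any sequence in $X^m$, the sum $\frac12\sum_{i\le N}\log\det(I+\sigma^{-2}\Sigma_{i-1}(\tau_i))$ is the information gain of $Nm$ points [1, Lemma 1]. It is therefore $O(\log^{d+1}(N+1))$ [2, Theorem 5]. The eigenvalues $\lambda$ of these covariances lie in $[0,m]$, where $\lambda\le C\log(1+\sigma^{-2}\lambda)$. Hence

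$$\sum_{i\le N}\operatorname{tr}\Sigma_{i-1}(\tau_i)\le C\log^{d+1}(N+1).\tag{6}$$

**Proof of Theorem 1.** Let $t_i=\operatorname{tr}\Sigma_{i-1}(\tau_i)$. Deleting observations increases covariances. Applying (6) to a subsequence therefore shows that any $N$ of the $t_i$ sum to at most $C\log^{d+1}(N+1)$. So the $N$-th largest of $t_1,\dots,t_n$ is at most $C\log^{d+1}(N+1)/N$. It follows that $\sum_it_i^{mp}\le C$ when $mp>1$.

Positive semidefinite matrices satisfy $\det^{1/m}\le\lambda_{\max}\le\operatorname{tr}$. For each of the three criteria, (2) thus gives $(\det\Sigma_{i-1}(\tilde\tau_i))^{1/m}\le t_i/\theta$. The claim follows. ∎

### 7.2 Two Auxiliary Lemmas

In Sections 7.2–7.4, $n$ is large and $D=D_n$. We write $a\lesssim b$ for $a\le e^{CD}b$. Note that $D^D=n^{1-o(1)}$, and that every fixed power of $\log n$ is $\lesssim1$.

Call a function of complex variables *tame* if it is holomorphic and has modulus $\lesssim1$ on a ball $\{\|\zeta\|<c\sqrt D\}$. Polynomials of bounded degree with bounded coefficients are tame. So is every $f$ with $\|f\|_{\mathcal H}\le1$, because (3) and Cauchy–Schwarz give $|f(\zeta)|\le e^{\|\Lambda\zeta\|^2}$.

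Tameness is preserved by products, by affine substitutions with bounded coefficients, and, through Cauchy's estimate, by partial derivatives. Each proof below uses a bounded number of these operations. All constants, and the threshold on $n$, are therefore uniform.

Let $F$ be tame and let $P$ be its Taylor polynomial at $0$ of degree $N=\lceil6D\rceil$. By Cauchy's estimate, the homogeneous part of degree $l$ is at most $e^{CD}(\|\zeta\|/(c\sqrt D))^l$ in modulus. On any fixed bounded set, therefore,

$$|F-P|\le e^{CD}(C/\sqrt D)^N=n^{-3+o(1)}\le n^{-2}.\tag{7}$$

**Lemma 3.** *Fix a bounded $B\subset\mathbb C^{d_1}$ and $\varepsilon>0$. Let $F$ be tame in $d_1$ variables, and put $M=\sup_B|F|$. If $M\ge1/n$, then $|F|\gtrsim M$ on $\Pi$ outside a set of volume at most $\varepsilon$. In particular, $M\lesssim\sup_\Pi|F|+1/n$ in all cases.*

*Proof.* Take a cube $V=[-R,R]^{d_1}\supset\Pi$ and a measurable $S\subset\Pi$ of volume at least $\varepsilon$. By [16], every real polynomial $Q$ of degree at most $N$ satisfies

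$$\sup_V|Q|\le\big(4d_1\operatorname{vol}V/\operatorname{vol}S\big)^N\sup_S|Q|.$$

By Bernstein's inequality, every univariate polynomial $Q$ of degree at most $N$ satisfies $|Q(\zeta)|\le(1+2|\zeta|/R)^N\sup_{[-R,R]}|Q|$ for $\zeta\in\mathbb C$.

Apply the first bound to the real and imaginary parts of $P$, and the second in each coordinate. With (7), this gives $M\le e^{C_1D}(\sup_S|F|+n^{-2})$, where $C_1$ is independent of $S$. If $M\ge1/n$, then $\sup_S|F|\ge e^{-C_1D}M/2$. Hence the subset of $\Pi$ on which $|F|<e^{-C_1D}M/3$ has volume less than $\varepsilon$. ∎

**Lemma 4.** *Let $F$ be tame in $d$ variables, $i\le n$, $\tau\in X^m$ and $a\in\mathbb R^m$. Then*

$$\Big|\sum_ja_jF(x_j)\Big|\le e^{CD}\sqrt{a^T\Sigma_i(\tau)a\,\big(1+E_i(F)\big)}+n^{-2}\|a\|_1.$$

*In particular, $|F(x)|^2\lesssim\sigma_i^2(x)(1+E_i(F))$ for $x\in X$.*

*Proof.* The function $e^{\omega^T\omega/2}F(\Lambda^{-1}\omega)$ is tame. Its Taylor coefficients satisfy $|b_\beta|\lesssim(c\sqrt D)^{-|\beta|}$. Since $\beta!\le N^{|\beta|}$ for $|\beta|\le N$,

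$$\sum_{|\beta|\le N}\beta!\,|b_\beta|^2\lesssim\sum_{|\beta|\le N}\big(N/(c^2D)\big)^{|\beta|}\lesssim1.$$

By (3) and (7), there are $f_1,f_2\in\mathcal H$ of norm $\lesssim1$ that approximate $\operatorname{Re}F$ and $\operatorname{Im}F$ on $X$, with joint error at most $n^{-2}$. Then $\|f_1\|_i^2+\|f_2\|_i^2\lesssim1+E_i(F)$, and (4) gives the first claim. For the second, take $a$ to be a coordinate vector and absorb the error term using (5). ∎

### 7.3 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Given $a\in\mathbb R^m$, choose $j$ maximizing $T=|a_j|\sigma_i(x_j)$. Let $f$ be extremal for $\sigma_i(x_j)$, and set

$$F(x)=f(x)\prod_{l\ne j}\frac{(x-x_l)^T(x_j-x_l)}{\|x_j-x_l\|^2}.$$

Then $F$ is tame, $E_i(F)\le C$, and $|\sum_la_lF(x_l)|=T$. By (5), $\|a\|_1\le C\sqrt n\,T$, so the error term in Lemma 4 is at most $T/2$. We obtain

$$\sum_la_l^2\sigma_i^2(x_l)\le mT^2\lesssim a^T\Sigma_i(\tau)a.$$

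Thus $\Sigma_i(\tau)\succeq e^{-CD}\operatorname{diag}\Sigma_i(\tau)$. Taking determinants proves the lemma. ∎

**Proof of Lemma 2.** Consider a free step $i$, and put $w_{ij}=\max_{\eta\in\Pi}\sigma_{i-1}^2(x^i_j(\eta))$. Let $f_j$ be extremal at a maximizing point. The tame function $\eta\mapsto f_j(x^i_j(\eta))$ has maximum modulus $\sqrt{w_{ij}}\ge1/n$ on $\Pi$. By Lemma 3,

$$\sigma^2_{i-1}(x^i_j(\eta))\ge f_j(x^i_j(\eta))^2\gtrsim w_{ij}\tag{8}$$

outside a set of volume at most $v/(3m)$.

Remove these $m$ sets from $S_i$, together with the ball of volume $v/3$ around $\eta_{i-1}$. Some $\eta\in S_i$ remains. It satisfies (8) for every $j$, and the points of $\tau_i(\eta)$ have pairwise distances at least $\|\eta-\eta_{i-1}\|/m\ge c$.

For the determinant criterion, Hadamard's inequality, (2) and Lemma 1 give

$$\prod_j\sigma_{i-1}^2(x^i_j)\ge\det\Sigma_{i-1}(\tau_i)\ge\theta\det\Sigma_{i-1}(\tau_i(\eta))\gtrsim\prod_jw_{ij}.$$

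The $j$-th factor on the left is at most $w_{ij}$. So each factor is also $\gtrsim w_{ij}$, and

$$w_i\lesssim\operatorname{tr}\Sigma_{i-1}(\tau_i).\tag{9}$$

For the other two criteria, (9) follows directly from (2) and (8), since $\mathcal I$ lies between the largest diagonal entry and the trace.

Sum (9) over the free steps using (6). Each other step contributes at most $1$, and (A) bounds their number. ∎

### 7.4 Proof of Theorem 2

For bounded $n$ the theorem holds by enlarging $C$, so let $n$ be large. Extend the affine maps $x^i_j(\eta)$ to complex $\eta$. For tame $F$, Lemma 4 gives $|F(x^i_j(\eta))|^2\lesssim w_i(1+E_n(F))$ for $\eta\in\Pi$. Lemmas 3 and 2 then yield, for each fixed bounded $B\subset\mathbb C^{d_1}$,

$$\sum_{i=1}^n\max_j\sup_{\eta\in B}|F(x^i_j(\eta))|^2\lesssim1+E_n(F).\tag{10}$$

Call $F$ *quiet* if it is tame and $E_n(F)\lesssim1$. We will prove that

$$|F(A_jz)|^2\lesssim1/n\qquad\text{for all quiet }F,\ z\in Z,\ 1\le j\le m.\tag{11}$$

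An extremal function for $\sigma_n(A_jz)$ is quiet. So (11) gives the trace bound, and Hadamard's inequality gives the determinant bound.

#### Case $d_2=1$

Here $x^i_m(\eta)=\eta$. Hence (10) gives $n\sup_B|F|^2\lesssim1$, which implies (11).

#### Case $d_2\ge3$

The map $A_1$ is injective. Indeed, $x^i_1$ contains two samples of ramp $i$, at lags $0$ and $1$. For $1\le l\le q-1$, it contains two samples of ramp $i-l$, at lags $(l-1)m+1$ and $(l-1)m+2\le d_2-1$. Two samples determine both knots of a ramp. Let $A^-$ be a linear left inverse of $A_1$.

Let $\kappa(x)$ be the first coordinate of the second difference $u_t-2u_{t-1}+u_{t-2}$, viewed as a linear function of $x$. Then

$$\kappa(x^i_j)=0\ \text{ for } j\ge2,\qquad\kappa(x^i_1(\eta))=\tfrac1m(\eta-2\eta_{i-1}+\eta_{i-2})^{(1)}.$$

Call a tame function $G$ of $q+1$ knots *knot-quiet* if $\sum_{i=1}^n|G(z_i)|^2\lesssim1$. For $y$ in a fixed bounded set $B$, define

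$$(R_yG)(y_0,\dots,y_q)=G(y_1,\dots,y_q,y).$$

We claim that $R_yG$ is knot-quiet whenever $G$ is.

The function $\kappa\cdot(G\circ A^-)$ vanishes at $x^i_j$ for $j\ge2$, and has modulus at most $C|G(z_i)|$ at $x^i_1$. It is therefore quiet. Writing $G_i(\eta)=G(\eta_{i-q},\dots,\eta_{i-1},\eta)$, we obtain from (10)

$$\sum_{i=1}^n\sup_{\eta\in\Pi}|\kappa(x^i_1(\eta))G_i(\eta)|^2\lesssim1.$$

We have $|\kappa(x^i_1(\eta))|\ge c$ outside a slab that occupies at most a third of the volume of $\Pi$. Apply Lemma 3 to $G_i$ with $\varepsilon=\operatorname{vol}(\Pi)/3$. This gives

$$|G_i(y)|\lesssim\sup_{\eta\in\Pi}|\kappa(x^i_1(\eta))G_i(\eta)|+1/n,$$

and hence $\sum_i|G_i(y)|^2\lesssim1$. Now $G_i(y)=(R_yG)(z_{i-1})$. The one missing term, at $z_n$, is $\lesssim1$ by tameness. This proves the claim.

If $F$ is quiet, then $G=F\circ A_j$ is knot-quiet. Let $z=(y_0^*,\dots,y_q^*)\in Z$. Applying the claim $q+1$ times shows that $R_{y_0^*}\cdots R_{y_q^*}G$ is knot-quiet. This function is the constant $G(z)$. Thus $n|G(z)|^2\lesssim1$, which is (11).

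#### Case $d_2=2$

Use the coordinates $(u,s)=(u_t,u_t-u_{t-1})$. With $s_i=(\eta_i-\eta_{i-1})/m$,

$$x^i_j=(\eta_{i-1}+js_i,\ s_i)=(\eta_i+(j-m)s_i,\ s_i).\tag{12}$$

*Step 1: partial derivatives of a quiet function are quiet.* Let $B\subset\mathbb C^{d_1}$ be any fixed ball centered at $0$ that contains the unit neighborhood of $(\Pi-\Pi)/m$. Put

$$W_t(F)=\sum_{i=0}^n\sup_{s\in B}|F(\eta_i+ts,s)|^2.$$

For quiet $F$, (10) gives $W_t(F)\lesssim1$ for $1\le t\le m$. The term $i=n$ is covered by tameness.

Consider the time reversal $\check F(u,s)=F(u-s,-s)$. By (12),

$$\check F(x^i_j)=F\big(\eta_i+(m-j+1)(-s_i),\,-s_i\big).$$

Thus $E_n(\check F)\le\sum_{t=1}^mW_t(F)$, and $\check F$ is quiet. Since $W_t(\check F)=W_{1-t}(F)$, we conclude that $W_t(F)\lesssim1$ for all integers $t$ with $1-m\le t\le m$.

By (12), the vectors

$$(j\nabla_u+\nabla_s)F(x^i_j)\qquad\text{and}\qquad((j-m)\nabla_u+\nabla_s)F(x^i_j)$$

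are the gradients at $s_i$ of $s\mapsto F(\eta_{i-1}+js,s)$ and $s\mapsto F(\eta_i+(j-m)s,s)$. By Cauchy's estimate, their squared norms sum over $i$ to at most $CW_j(F)$ and $CW_{j-m}(F)$. Solving for $\nabla_uF$ and $\nabla_sF$ shows that all first partial derivatives are quiet. By induction, so are those of any fixed order.

*Step 2: an approximate root.* Let $F$ be quiet, and fix a target $(u^*,s^*)=A_jz$ with $z\in Z$. Put $\phi(y)=F(y+s^*,s^*)$. Let $B_0\subset\mathbb C^{d_1}$ be a fixed closed ball containing $\Pi+\Pi-\Pi$ and all possible points $u^*-s^*$. Set

$$M=\max_{B_0}|\phi|=|\phi(\bar y)|,\qquad Y=nM^2,$$

where $\bar y\in B_0$. It suffices to show $Y\lesssim1$, so assume $Y\ge1$. By Lemma 3, $|\phi|\lesssim M$ within distance $2$ of $B_0$.

Let $\nu=2md_1$ and $J_i=\max_{|\beta|<\nu}|\partial^\beta\phi(\eta_i)|$. Step 1, with $B\ni s^*$, gives

$$\sum_{i=1}^nJ_i^2\le\sum_{|\beta|<\nu}W_1(\partial_u^\beta F)\lesssim1.\tag{13}$$

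Taylor's formula and Cauchy's estimate give, for $0<r\le1$,

$$\sup_{\|y-\eta_i\|\le r}|\phi(y)|\lesssim J_i+Mr^\nu.\tag{14}$$

We use the one-point form of the Ohsawa–Takegoshi theorem ([19]; see [20, proof of Proposition 3.1]).

> Let $\psi$ be plurisubharmonic on a ball $\Omega\subset\mathbb C^{d_1}$ of radius $R$, and let $\bar y\in\Omega$ satisfy $\psi(\bar y)>-\infty$. There is a holomorphic $h$ on $\Omega$ with $|h(\bar y)|^2=e^{\psi(\bar y)}$ and $\int_\Omega|h|^2e^{-\psi}\le CR^{2d_1}$, where $C$ depends only on $d_1$.

Apply it to $\psi=\frac2m\log|\phi|$ on the ball $\Omega$ of radius $c\sqrt D$ on which $\phi$ is tame. Then $|h(\bar y)|=M^{1/m}$. The sub-mean value inequality gives

$$|h(y)|^2\lesssim r^{-2d_1}\sup_{\|y'-y\|\le r}|\phi(y')|^{2/m}\tag{15}$$

whenever the ball on the right lies in $\Omega$. Taking $r=1$ shows that $h$ is tame and that $|h|\lesssim M^{1/m}$ on $B_0$.

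Next take $y=\eta_i$ and $r=Y^{-1/(2\nu)}$. Then $Mr^\nu=n^{-1/2}$ and $r^{-2d_1}=Y^{1/(2m)}$. Combining (13)–(15) with Hölder's inequality,

$$\sum_{i=1}^n|h(\eta_i)|^2\lesssim Y^{1/(2m)}\sum_{i=1}^n\big(J_i^2+1/n\big)^{1/m}\lesssim Y^{1/(2m)}n^{1-1/m}.\tag{16}$$

*Step 3: a test function.* Define the tame function

$$G(u,s)=\prod_{l=0}^{m-1}h(u+ls).$$

At $x^i_j$, the factor with $l=m-j$ equals $h(\eta_i)$, and the other factors are evaluated in $B_0$. By (16),

$$E_n(G)\lesssim M^{2-2/m}\,Y^{1/(2m)}\,n^{1-1/m}=Y^{1-1/(2m)}.$$

On the other hand,

$$G(x^i_1(\eta))=\prod_{l=1}^mh\big(\eta_{i-1}+\tfrac lm(\eta-\eta_{i-1})\big).$$

The $l$-th factor is tame in $\eta$. It has modulus $M^{1/m}\ge1/n$ at $\eta=\eta_{i-1}+\frac ml(\bar y-\eta_{i-1})$, which lies in a fixed bounded set. By Lemma 3 with $\varepsilon=\operatorname{vol}(\Pi)/(2m)$, some $\eta\in\Pi$ makes all $m$ factors $\gtrsim M^{1/m}$ in modulus. So $\sup_{\eta\in\Pi}|G(x^i_1(\eta))|\gtrsim M$ for every $i$.

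Applying (10) to $G$ now gives

$$Y=nM^2\lesssim1+Y^{1-1/(2m)}.$$

Hence $Y\lesssim1$, which proves (11) in the last case.

#### Changing hyperparameters

The constants above are uniform over a compact set of pairs $(\Lambda,\sigma)$ with $\Lambda$ invertible and $\sigma>0$. An extremal function for $\sigma_i(x)$ under one pair is tame and has $E_i\le C$. Applying Lemma 4 under another pair shows that the two variances at any $x\in X$ agree up to a factor $e^{CD}$.

Inequality (9) involves only such variances. It therefore passes from the pair used at step $i$ to the pair used for $\Sigma_n$. The rest of the proof uses the algorithm only through (9). ∎

### 7.5 Proofs of the Lower Bounds

**Proof of Theorem 3.** (a) The matrix $k(\tilde\tau,\tilde\tau)$ is positive definite. By (5), every eigenvalue of $\Sigma_n(\tilde\tau)$ is at least $c/n$.

(b) Let the ball have center $\tilde x$ and radius $\rho$. Take $R>\max(\rho,\operatorname{diam}X)$ and $L=\lfloor D_n/4\rfloor$, and put

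$$f(x)=e^{-\|\Lambda x\|^2/2}\big(1-\|x-\tilde x\|^2/R^2\big)^L.$$

In the variable $\omega=\Lambda x$, the polynomial factor has degree $2L$, and the moduli of its coefficients sum to at most $C^L$. By (3), $\|f\|^2_{\mathcal H}\le(2L)!\,C^{2L}\le n^{1/2+o(1)}$.

On $X$ we have $|f|\le1$, and $|f|\le e^{-cD_n}$ outside the ball. Thus $\|f\|_n^2\le ne^{-cD_n}$ for large $n$. The value $f(\tilde x)>0$ does not depend on $n$, so (4) gives $\sigma_n^2(\tilde x)\ge e^{cD_n}/n$. The largest eigenvalue of $\Sigma_n(\tilde\tau)$ is at least this large, and the others are at least $c/n$.

(c) Multiply the given polynomial by $e^{-\|\Lambda x\|^2/2}$ and by suitable interpolation polynomials. This yields fixed $f_1,\dots,f_m\in\mathcal H$ that vanish at all inputs and satisfy $f_j(\tilde x_l)=\delta_{jl}$. For a unit vector $a$, the function $f=\sum_ja_jf_j$ has $\|f\|_n=\|f\|_{\mathcal H}\le C$ and $\sum_ja_jf(\tilde x_j)=1$. By (4), $\Sigma_n(\tilde\tau)\succeq cI$. ∎

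**Proof of Corollary 1.** For $d_2\le3$, the map $A_1$ is onto $\mathbb R^d$. This is immediate for $d_2=1$. For $d_2=2,3$ it is an injective map between spaces of equal dimension. Choose a bounded $Z$ with $A_1Z\supset X$. Theorem 2 then bounds $\sigma_n^2$ on all of $X$, and Hadamard's inequality gives the upper bounds. Theorem 3(a) gives the lower bound for $d_2=1$.

For $d_2\ge2$, all inputs satisfy $\|u_t-u_{t-1}\|\le\operatorname{diam}(\Pi)/m$. The set $X$ contains a point at which this difference has norm $\operatorname{diam}\Pi$. A ball around that point is never visited, so Theorem 3(b) applies.

For $d_2\ge4$, consider the polynomial

$$(u_t-2u_{t-1}+u_{t-2})^{(1)}\,(u_{t-1}-2u_{t-2}+u_{t-3})^{(1)}.$$

It vanishes at every input, because $t-1$ and $t-2$ cannot both be multiples of $m$. It is nonzero at almost every point of $X$, so Theorem 3(c) applies. ∎

### 7.6 Proof of the Safety Theorem

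**Proof of Theorem 4.** Let $\mu_{g,i}$, $\sigma_{g,i}^2$ and $\gamma_{g,i}$ be the posterior mean, the posterior variance and the information gain of the safety GP after $i$ steps. By [22, Theorem 3.11], with probability at least $1-\delta$, for all $i$ and $x$,

$$|g(x)-\mu_{g,i}(x)|\le C\Big(\|g\|+\sqrt{\gamma_{g,i}+\log(1/\delta)}\Big)\sigma_{g,i}(x).$$

Here $\|g\|$ is the Hilbert space norm, and $C$ depends only on the noise levels. We work on this event. By [2], $\gamma_{g,i}=O(\log^{d+1}i)$.

Suppose that $n\ge n_1$ and that steps $n_0+1,\dots,n$ are free. Then (A) holds at times $n-1$ and $n$, with $C_0$ depending only on $n_0$. Extremal functions of the safety GP are also quiet, so (11) applies to them. For $i\in\{n-1,n\}$, both $\sigma_{g,i}$ and $|g-\mu_{g,i}|$ are therefore at most $n^{-1/2+o(1)}$, uniformly on all ramps with knots in $\Pi$.

If $n_1$ is large enough, the safety test at steps $n$ and $n+1$ thus rejects every ramp on which $g<-b$ somewhere. It also accepts every ramp on which $g\ge b$ everywhere. Since $\tau_n$ was accepted, $g\ge-b$ on $\tau_n$. The hypothesis on $g$ then gives $\operatorname{vol}(S_{n+1})\ge v$. Induction on $n$ completes the proof. ∎
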